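# Composite Coefficient of Determination under Random Projection and Its Critical Dimension for Log-Concave Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much dependence between a response and a predictor vector survives a uniformly random projection of the predictor. Dependence is measured by the directed composite coefficient of determination (CCD). The predictor is log-concave, and no model is assumed for the continuous response. We prove that $k$ random projections are comparable to observing the predictor in white noise. Up to errors with universal constants, they retain at least as much dependence when $k$ is large relative to the ridge degrees of freedom of the noisy observation, and at most as much when $k$ is small relative to it. This identifies a critical dimension $N$, the total variance of the predictor divided by its Poincaré constant. On average, every response keeps at most a fraction of order $k/N$ of its dependence, apart from a stretched-exponential remainder, while some response keeps nearly all of it once $k/N$ is large. We also show that, for large $N$, the best of superpolynomially many projections of dimension $o(N)$ retains almost no dependence.

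**Keywords:** Chatterjee's coefficient, log-concavity, Poincaré constant, random projection, stochastic localization, strong data processing inequality.

## 1 Introduction

A measure of dependence between two variables is often extended to vectors by projecting them. Kong, Xia and Zhong (2018) introduced the composite coefficient of determination (CCD), which averages the two directions of the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). They defined a multivariate CCD by maximizing over linear projections, and suggested that random projections could be used to find the directions. Random projections also underlie the randomized dependence coefficient (Lopez-Paz, Hennig and Schölkopf, 2013), the ensemble classifier of Cannings and Samworth (2017) and sliced mutual information (Goldfeld et al., 2022). These proposals raise a common question. How many random projections are needed before a relationship of unknown form becomes visible?

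For a standard normal predictor in $\mathbb R^d$, the decomposition of Efron and Stein (1981) shows that $k$ projections keep on average at most a fraction $k/d$ of the explained variance. Beyond normality, the classical approach shows that low-dimensional projections are nearly normal (Diaconis and Freedman, 1984; Hall and Li, 1993; Reeves, 2017). For log-concave laws, Klartag (2007) did so up to a dimension that is a small power of $d$; see also Arnese and Lacker (2026) on approximate independence in typical marginals. Ascolani, Lavenant and Zanella (2024) proved entropy contraction for resampling along random subspaces, assuming a smooth, strongly log-concave density. Equivalences between random measurements and additive noise are known for reconstructing a vector with independent coordinates (Guo and Verdú, 2005; Reeves and Pfister, 2019), and ridge degrees of freedom arise in linear sketching (Dereziński et al., 2020). To our knowledge, none of these results covers arbitrary responses and arbitrary log-concave predictors up to the dimension at which dependence starts to survive.

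In this paper we answer the question, up to universal constants, for all log-concave predictors. Firstly, we compare random projection with additive noise in both directions, for every response, covariance matrix and number of projections. No smoothness, strong convexity or independence of coordinates is needed. Secondly, we show that the number of projections at which some response first retains a fixed amount of dependence is determined by the total variance and the Poincaré constant. This gives a statistical characterization of the constant in the Kannan–Lovász–Simonovits (KLS) problem. Thirdly, we show that selecting the best of a very large number of random projections does not remove the obstruction.

The two observation schemes that we compare are the stochastic localization of Eldan (2013) and the subspace localization of Chen and Eldan (2022a). Conditioning on a noisy observation to gain strong convexity is Eldan's idea, and Chen and Eldan (2022b) used it to study random lines. Our proofs also rely on the slicing theorem of Klartag and Lehec (2025).

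Section 2 gives the definitions and the comparison theorem. Section 3 derives the critical dimension and the consequences for random search. Section 4 treats other losses, latent variable models and sections of convex bodies. The proofs are collected in the supplement.

## 2 CCD under Random Projection

### 2.1 Definitions

Let the response $Y$ have a continuous distribution function $F_Y$. For any random element $W$, the directed CCD is
$$\xi(Y|W)=6\int \operatorname{Var}\{P(Y\le y\,|\,W)\}\,dF_Y(y).\tag{2.1}$$
It lies in $[0,1]$. For continuous variables, the symmetric coefficient of Kong, Xia and Zhong (2018) is $CCD(U,V)=\{\xi(U|V)+\xi(V|U)\}/2$.

Let $X\in\mathbb R^d$ be the predictor, centered without loss of generality. Let $G$ be a $k\times d$ matrix of independent $N(0,1)$ entries, independent of $(X,Y)$, with $k\ge1$. We compute $\xi(Y|GX)$ with $G$ held fixed, so it is a random variable. It depends only on the row space of $G$, which is uniformly distributed.

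We compare $GX$ with the noisy observation
$$W_t=X+Z/\sqrt t,\qquad t>0,$$
where $Z\sim N(0,I_d)$ is independent of everything else. If $X$ has covariance $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the ridge degrees of freedom of $W_t$ are
$$D(t)=\sum_{i=1}^d\frac{t\lambda_i}{1+t\lambda_i}.\tag{2.2}$$
The Poincaré constant $C_P$ of $X$ is the least number such that $\operatorname{Var}h(X)\le C_PE|\nabla h(X)|^2$ for all Lipschitz $h$.

For measurable $f:\mathbb R^d\to[0,1]$, write $V(f|W)=\operatorname{Var}[E\{f(X)|W\}]$ and $\operatorname{Var}f=\operatorname{Var}f(X)$. The next lemma reduces statements about CCD to statements about $V$.

**Lemma 1.** *Let $W$ be generated from $X$ and randomness independent of $(X,Y)$.*

1. *With $f_y(x)=P(Y\le y|X=x)$, we have $\xi(Y|W)=6\int V(f_y|W)\,dF_Y(y)$.*
2. *For every $f$ there is a response $Y$ such that $\xi(Y|W)=2V(f|W)$ for all such $W$.*
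3. *If $C_P<\infty$, then $V(f|W_t)\le \frac{tC_P}{1+tC_P}\operatorname{Var}f$.*

Part 3 is due to Klartag and Ordentlich (2025). Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

### 2.2 Comparison with additive noise

We use the following conditions. Neither restricts how $Y$ depends on $X$.

(A1) $E|X|^2<\infty$.

(A2) $X$ has a log-concave density.

Condition (A2) implies (A1). It covers all nondegenerate normal laws, uniform laws on convex bodies, and invertible linear transformations of independent exponential or logistic variables.

**Theorem 1.** *Let $Y$ be any continuous response, let $k\ge1$ and $t>0$, and write $D=D(t)$.*

*(a) Under (A1),*
$$E\,\xi(Y|GX)\ge \xi(Y|W_t)-C\sqrt{D/k}.$$

*(b) Under (A2),*
$$E\,\xi(Y|GX)\le \xi(Y|W_t)+\frac{Ck}{D}\{\xi(Y|X)-\xi(Y|W_t)\}+Ce^{-cD^{1/4}}.$$

*(c) Under (A2), for every $x>0$,*
$$P\{\xi(Y|GX)>\xi(Y|W_t)+Ck/D+x\}\le C\exp(-cxD^{1/16}).$$

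In particular, for every log-concave predictor,
$$-C\sqrt{D(t)/k}\ \le\ E\,\xi(Y|GX)-\xi(Y|W_t)\ \le\ Ck/D(t).\tag{2.3}$$

REMARK 1. Inequality (2.3) answers our question separately for each response. Suppose that $\xi(Y|W_t)=\ell$. Then $C\varepsilon^{-2}D(t)$ projections suffice to reach an average dependence of $\ell-\varepsilon$, and at least $c\varepsilon D(t)$ are needed to reach $\ell+\varepsilon$. The conversion from noise level to number of projections involves only the covariance matrix, although the regression may be highly nonlinear and the predictor far from normal.

REMARK 2. Part (b) fails without a condition such as (A2). If $X$ is uniform on $\{-1,1\}^d$, a single random projection determines $X$ almost surely. We do not claim that the exponents $1/4$ and $1/16$ are optimal.

## 3 Critical Dimension and Random Search

Under (A2), define
$$N=N(X)=\operatorname{tr}\Sigma/C_P.\tag{3.1}$$
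We have $\lambda_1\le C_P\le C\lambda_1\log(2d)$, where the upper bound is due to Klartag (2023). Thus $N$ is within a logarithmic factor of the effective rank $\operatorname{tr}\Sigma/\lambda_1$. For linear transformations of independent log-concave variables, it is within a constant factor.

**Theorem 2.** *Suppose that (A2) holds.*

*(a) For every continuous response $Y$ and every $k\ge1$,*
$$E\,\xi(Y|GX)\le \frac{Ck}{N}\,\xi(Y|X)+Ce^{-cN^{1/4}}.\tag{3.2}$$
*In particular, $E\,\xi(Y|GX)\le Ck/N$.*

*(b) There is a universal $c_*>0$, and a response with $\xi(Y|X)\ge2c_*$, such that for every $k$,*
$$E\,\xi(Y|GX)\ge \xi(Y|X)-C(N/k)^{1/3}.$$

*(c) There is a response such that $E\,\xi(Y|GX)\ge c\min(1,k\lambda_1/\operatorname{tr}\Sigma)$ for every $k$.*

Let $k_*(X)$ be the least $k\ge1$ for which some response has $E\,\xi(Y|GX)\ge c_*$. Parts (a) and (b) give, for every log-concave predictor,
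$$c\,\frac{\operatorname{tr}\Sigma}{C_P}\le k_*(X)\le 1+C\,\frac{\operatorname{tr}\Sigma}{C_P}.\tag{3.3}$$
Part (c) shows that the linear rate in (a) is sharp for $k\le N$ whenever $C_P$ is of order $\lambda_1$.

REMARK 3. Kannan, Lovász and Simonovits (1995) conjectured that $C_P\le C$ for all log-concave laws with $\Sigma=I_d$. By (3.3), this bound is equivalent to $k_*(X)\ge cd$ for all such laws. None of our results assumes it.

REMARK 4. The remainder in (3.2) cannot be deleted. Let $X$ have density proportional to $e^{-x_1}$ on the cone
$$\{x:\ 0\le x_1\le L,\ |(x_2,\dots,x_d)|\le\sqrt d\,(1-x_1/L)\}.$$
Fix $d$ and let $L\to\infty$. The covariance tends to a matrix with eigenvalues in $[1/2,1]$, so eventually $N\ge cd/\log(2d)$. For fixed $g$ with $g_1\ne0$, uniformly on the cone,
$$L-g^\top X/g_1=(L-X_1)\{1+O(1/L)\}.$$
The density of $L-X_1$ is proportional to $s^{d-1}e^s$ on $[0,L]$. Hence $A=\{L-X_1<1\}$ can be predicted from $g^\top X$ with error probability $o(P(A))$. It follows that $EV(1_A|g^\top X)/\operatorname{Var}1_A\to1$, however large $d$ is.

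We next consider selecting among many projections, and testing independence from projected data.

**Theorem 3.** *(a) Consider log-concave predictors with $N\to\infty$ and arbitrary continuous responses. Let $G_1,\dots,G_B$ be copies of $G$, independent of $(X,Y)$. If $k=o(N)$ and $\log B=o(N^{1/16})$, then $\max_{i\le B}\xi(Y|G_iX)\to0$ in probability.*

*(b) Let $\mathbf u$ and $\mathbf v$ each satisfy (A2), with any joint law, and put $N=\min\{N(\mathbf u),N(\mathbf v)\}$. Let $a_i,b_j$, $i,j\le B$, be independent uniform directions, independent of $(\mathbf u,\mathbf v)$. Then $E\,CCD(a_1^\top\mathbf u,b_1^\top\mathbf v)\le C/N$. If $N\to\infty$ and $\log B=o(N^{1/16})$, then*
$$\max_{i,j\le B}CCD(a_i^\top\mathbf u,b_j^\top\mathbf v)\to0\quad\text{in probability}.$$

*(c) Under (A2), let $Y$ be binary with $P(Y=1)=1/2$. Every level $\alpha$ test of independence based on $G$ and $n$ observations $(Y_i,GX_i)$, with $(X_i,Y_i)$ independent copies of $(X,Y)$, has power at most $\alpha+C\sqrt{nk/N}$.*

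REMARK 5. Part (b) includes $\mathbf u=\mathbf v$, for which the multivariate CCD equals one. Random search over that many directions therefore misses even perfect dependence. By contrast, marginal screening examines only $d$ projections, and one of them has $\xi=1$ whenever $Y$ is a function of a single coordinate.

## 4 Extensions

### 4.1 General losses

The $\alpha$-norm CCD of Kong, Xia and Zhong (2018) replaces the squared error in the binarized regressions by $|I(Y\le y)-a|^\alpha$. More generally, let $\ell(i,a)\in[0,1]$ be a loss for $i\in\{0,1\}$, continuous in $a\in[0,1]$. Define the composite Bayes risk
$$r(W)=\int E\Big[\min_aE\{\ell(I(Y\le y),a)\,|\,W\}\Big]dF_Y(y).$$

**Theorem 4.** *Under (A2), for every response, every such loss and all $k\ge1$, $t>0$,*
$$-C\sqrt{k/D(t)}\le E\,r(GX)-r(W_t)\le C\sqrt{D(t)/k}.$$

### 4.2 Predictors with latent structure

Suppose that $X$ satisfies (A2) conditionally on a latent variable $H$, with critical dimension $N_H$, and that $G$ is independent of $(X,Y,H)$. We have $\xi(Y|GX)\le\xi(Y|H,GX)$. Applying Theorem 2(a) and Lemma 1 conditionally on $H$ gives
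$$E\,\xi(Y|GX)\le\xi(Y|H)+Ck\,E(1/N_H).$$
This covers mixtures of log-concave laws, and factor models with arbitrary factors and independent log-concave errors. When $kE(1/N_H)$ is small, a random projection explains little more than the latent variable does.

### 4.3 Random sections of convex bodies

Let $X$ be uniform on a convex body $K$, let $A\subset K$ be measurable, and let $k<d$. The set $\mathcal S=X+\ker G$ is a random affine subspace of codimension $k$. Theorem 2(a) and Lemma 1 give
$$E\left\{\frac{\operatorname{vol}_{d-k}(A\cap\mathcal S)}{\operatorname{vol}_{d-k}(K\cap\mathcal S)}-\frac{\operatorname{vol}_d(A)}{\operatorname{vol}_d(K)}\right\}^2\le \frac{Ck}{N}.$$
For an isotropic body, one random section of codimension $o(d/\log d)$ thus samples any fixed subset accurately. This is a mean-square counterpart, for all convex bodies, of the sampling theorem of Klartag and Regev (2011) on the sphere.

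## Supplementary Material: Proofs

### S.1 Known results and proof of Lemma 1

Call a law *strongly log-concave* if, on some affine subspace, its density is $e^{-|x|^2/2}$ times a log-concave function. Linear images and products of log-concave laws are log-concave. We also use the following results.

**(F1)** A log-concave density on $\mathbb R^n$ with covariance $\Gamma$ is bounded by $C^n(\det\Gamma)^{-1/2}$ (Klartag and Lehec, 2025, building on Guan, 2024).

**(F2)** A centered log-concave vector with covariance at most $I$ and total variance $D\ge1$ has norm at most $C\sqrt D$ with probability at least $1-e^{-\sqrt D}$ (Paouris, 2006; Adamczak et al., 2014).

**(F3)** Under a strongly log-concave law, every 1-Lipschitz $h$ satisfies $\operatorname{Var}h\le1$ and $P(|h-Eh|>x)\le2e^{-x^2/2}$ (Bakry, Gentil and Ledoux, 2014).

**(F4)** The Ornstein–Uhlenbeck operator with correlation $\rho$ maps the function $e^{v^\top g-|v|^2/2}$ of $g$ to $e^{\rho v^\top g-\rho^2|v|^2/2}$. For $r\ge2$ and $\rho=(r-1)^{-1/2}$, it is a contraction from Gaussian $L^2$ to $L^r$ (Nelson's hypercontractivity; same reference).

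**(F5)** Under (A2), there is a 1-Lipschitz $h$ with $Eh(X)=0$ and $E|h(X)|\ge c\sqrt{C_P}$ (Milman, 2009).

**(F6)** The least singular value of a $k\times h$ standard normal matrix, $h\le k$, is at least $\sqrt k-\sqrt h-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).

*Proof of Lemma 1.* Part 1 is the tower property.

For part 2, let $Y$ be a Bernoulli variable with conditional mean $f(X)$ plus an independent uniform variable on $(0,1)$. Then $f_y=y(1-f)$ for $0<y<1$, and $f_y=1-(2-y)f$ for $1<y<2$. Substitution in part 1 gives $2V(f|W)$.

For part 3, put $\psi(w)=E\{f(X)|W_t=w\}$ and $F(x)=E\psi(x+Z/\sqrt t)$. Gaussian integration by parts gives $|\nabla F(x)|^2\le t\operatorname{Var}\psi(x+Z/\sqrt t)$. Hence
$$\operatorname{Var}F\le tC_P\{V(f|W_t)-\operatorname{Var}F\}.$$
Combine this with $V(f|W_t)=\operatorname{Cov}(f,F)\le(\operatorname{Var}f\operatorname{Var}F)^{1/2}$. ∎

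In S.2–S.4 we replace $X$ by $\sqrt tX$. Thus $t=1$, and we write $W=X+Z$ and $D=D(1)$.

### S.2 Proof of Theorem 1(a)

We construct $\widehat W$ from $(G,GX)$ and independent randomness so that
$$d_{TV}\{\mathcal L(X,\widehat W),\mathcal L(X,W)\}\le C\sqrt{D/k}.\tag{S1}$$
Applying the regression function of $f(X)$ on $W$ to $\widehat W$ then gives $EV(f|GX)\ge V(f|W)-C\sqrt{D/k}$, and Lemma 1 completes the proof.

We may assume that $k\ge8D$. In an eigenbasis of $\Sigma$, write $x=(x_1,x_2)$, where the block $x_1\in\mathbb R^h$ corresponds to the eigenvalues above one. Empty blocks are omitted. Then $h\le2D\le k/4$ and $E|X_2|^2\le2D$.

Split $G=(G_1,G_2)$ accordingly, and put $m=k-h$ and $Q=(G_1^\top G_1)^{-1}$. Let $O$, chosen as a function of $G_1$, be an $m\times k$ matrix with orthonormal rows and $OG_1=0$. Given $G_1$, the matrix $H=OG_2$ is standard normal and independent of $G_1^\top G_2$. From the data we can compute
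$$U=OGx=Hx_2,\qquad s^2=|U|^2/m,\qquad \hat x_1=QG_1^\top Gx,\qquad \hat x_2=H^\top U/m.$$
Put $e=x_2/|x_2|$. Given $(X=x,G_1,U)$, the last two vectors are independent, with
$$\hat x_1\sim N(x_1,|x_2|^2Q),\qquad \hat x_2\sim N\Big(\frac{s^2}{|x_2|}e,\ \frac{s^2}{m}(I-ee^\top)\Big).$$
If $x_2=0$, then $s=0$ and $\hat x=x$, and the mean and covariance errors below vanish.

If $\|Q\|\le16/k$ and $s^2\le k/16$, form $\widehat W$ by adding independent centered normal vectors with covariances $I-s^2Q$ and $(1-s^2/m)I$ to the two blocks. Otherwise put $\widehat W=0$. By (F6) and Markov's inequality, the latter case has probability at most
$$1_{\{h\ge1\}}e^{-k/32}+32D/k\le CD/k.$$

In the former case, $\widehat W$ is conditionally normal. Its mean differs from $x$ by a vector $\delta$ of length $\big|s^2-|x_2|^2\big|/|x_2|$, and its covariance is $I+\Delta$ with
$$\Delta=\operatorname{diag}\{(|x_2|^2-s^2)Q,\ -(s^2/m)ee^\top\}.$$
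Its total variation distance from $N(x,I)$ is at most $C(|\delta|+\|\Delta\|_{HS})$. This follows from Pinsker's inequality when $\|\Delta\|_{HS}\le1/2$, and is trivial otherwise. Since $E\big|s^2-|x_2|^2\big|\le|x_2|^2\sqrt{2/m}$, the expected contribution of this case is at most
$$C\left(\frac{E|X_2|}{\sqrt k}+\frac{\sqrt h\,E|X_2|^2}{k^{3/2}}+\frac{E|X_2|^2}{k}\right)\le C\sqrt{D/k}.$$
This proves (S1). ∎

### S.3 Three lemmas

The first lemma follows the known route from slicing to small-ball estimates; see Dafnis and Paouris (2010).

**Lemma 2.** *Let $X$ be log-concave, possibly on an affine subspace, with $D\ge2$. For every $x$ and $0<\rho\le1$,*
$$P(|X-x|\le\rho\sqrt D)\le e^{CD}\det(I+\Sigma)^{-1/2}\rho^{D/4}.$$

*Proof.* Work in an eigenbasis. Make each eigenvalue above one a group by itself. Partition the others into groups with sums in $[1,2]$, discarding a remainder with sum below one. Since $D\le\sum_i\min(1,\lambda_i)\le2D$, the number $n$ of groups lies in $[D/4,2D]$.

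Choose independent random signs $\epsilon_i$. Let $\Pi x\in\mathbb R^n$ have one coordinate $\sum\epsilon_ix_i$ for each group, the sum running over that group. For any signs, $\Pi X$ is log-concave with diagonal covariance, whose determinant is at least
$$\prod_{\lambda_i>1}\lambda_i\ge e^{-2D}\det(I+\Sigma).$$
For each fixed $v$, Markov's inequality gives $|\Pi v|^2\le2|v|^2$ with probability at least $1/2$. Therefore
$$P(|X-x|\le\rho\sqrt D)\le2P\{|\Pi(X-x)|\le\rho\sqrt{2D}\}.$$
A ball of this radius in $\mathbb R^n$ has volume at most $(C\rho)^n$. Apply (F1). ∎

Let $g_1,g_2,\dots$ be the rows of $G$. Let $\mathcal F_j$ be generated by $W$ and $(g_i,g_i^\top X)_{i\le j}$, and put $S_j=\operatorname{tr}\operatorname{Cov}(X|\mathcal F_j)$. The second lemma shows that these observations leave a large conditional variance.

**Lemma 3.** *There is a universal $c_0>0$ such that, under (A2), if $D\ge2$ and $0\le j\le D/8$, then $P(S_j<c_0D)\le Ce^{-\sqrt D}$.*

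*Proof.* Here $G$ has $j$ rows, and $\phi_\Gamma$ denotes the $N(0,\Gamma)$ density. First replace $GX$ by $U=GX+\varepsilon\zeta$, where $\zeta$ is independent standard normal and $0<\varepsilon\le1$. Let $p_G(w,u)$ be the density of $(W,U)$ given $G$. Put $A=\Sigma(I+\Sigma)^{-1}$ and define the reference density
$$q_G(w,u)=\phi_{I+\Sigma}(w)\,\phi_{DI_j}(u-GAw).$$
By Markov's inequality, $q_G(W,U)\le e^Dp_G(W,U)$ except with probability $e^{-D}$.

Both $X^\circ=(I+\Sigma)^{-1/2}X$ and $\widetilde X=X-AW$ are centered and log-concave, with covariance $A\le I$ of trace $D$. Expanding the normal densities gives
$$\log\frac{\phi_I(W-X)}{q_G(W,U)}\le\frac12\log\det(I+\Sigma)+\frac j2\log(2\pi D)+\frac{|X^\circ|^2}2+Z^\top(I+\Sigma)^{-1/2}X^\circ+\frac{|G\widetilde X+\varepsilon\zeta|^2}{2D}.$$
Given $X$, the fourth term is centered normal with variance at most $|X^\circ|^2$. Given $\widetilde X$, the numerator of the last term is distributed as $(|\widetilde X|^2+\varepsilon^2)\chi^2_j$. By (F2), the last three terms sum to at most $CD$ except with probability $Ce^{-\sqrt D}$. Hence the event
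$$\mathcal E=\left\{\frac{\phi_I(W-X)}{p_G(W,U)}\le\Lambda\right\},\qquad \Lambda=e^{CD}\det(I+\Sigma)^{1/2}(2\pi D)^{j/2},$$
has probability at least $1-Ce^{-\sqrt D}$.

Let $X'$ be a conditionally independent copy of $X$ given $(G,W,U)$, and let $\mu$ be the law of $X$. Given $G$, the law of $(X,X',W,U)$ is
$$\frac{\phi_I(w-x)\phi_I(w-x')\phi_{\varepsilon^2I}(u-Gx)\phi_{\varepsilon^2I}(u-Gx')}{p_G(w,u)}\,\mu(dx)\mu(dx')\,dw\,du.$$
On $\mathcal E$, bound $\phi_I(w-x)/p_G(w,u)$ by $\Lambda$. Integrating the remaining normal factors over $w$, $u$ and $G$ gives $\{2\pi(|x-x'|^2+2\varepsilon^2)\}^{-j/2}$.

Let $R$ be the distance between two independent draws from $\mu$, divided by $\sqrt D$. For $\rho\le1$, we obtain
$$P(|X-X'|\le\rho\sqrt D,\ \mathcal E)\le e^{CD}\det(I+\Sigma)^{1/2}E\big(R^{-D/8}1_{\{R\le\rho\}}\big)\le2e^{C'D}\rho^{D/8}.$$
The last step uses Lemma 2 and integration by parts. Fix a universal $\rho$ for which this bound is at most $e^{-D}$.

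If the conditional total variance of $X$ is below $\rho^2D/4$, then $|X-X'|\le\rho\sqrt D$ with conditional probability at least $1/2$. This proves the assertion for the noisy measurements with $c_0=\rho^2/4$, uniformly in $\varepsilon$.

Finally, realize $\varepsilon\zeta$ as a Brownian motion at time $\varepsilon^2$. Including its later increments in the conditioning does not change the conditional law of $X$. The resulting $\sigma$-fields increase as $\varepsilon\downarrow0$, and their limit is generated by $\mathcal F_j$ and the independent Brownian motion. By martingale convergence, the conditional total variances tend to $S_j$ almost surely. Fatou's lemma completes the proof. ∎

The third lemma bounds the effect of one more measurement. Its two-copy calculation is related to those of Hall and Li (1993) and Reeves (2017), and its density bound to Eldan and Klartag (2008).

**Lemma 4.** *Let $X$ be strongly log-concave with total variance $S\ge S_0$, where $S_0$ is a large universal constant. Let $f$ take values in $[0,1]$, let $g\sim N(0,I)$ be independent of $X$, and put $R(g)=V(f|g^\top X)$. Then*
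$$ER(g)\le \frac CS\operatorname{Var}f+Ce^{-cS^{1/4}},\qquad E\{R(g)-S^{-1/16}\}_+\le Ce^{-cS^{1/4}}.\tag{S2}$$

*Proof.* Center $f$, so that $Ef=0$ and $|f|\le1$. Replace $X$ by $(X-EX)/\sqrt S$. Let $X'$ be an independent copy, and put
$$a=|X|^2-1,\qquad a'=|X'|^2-1,\qquad b=X^\top X',\qquad T=S^{1/8}.$$
Applying (F3) to the norm and to linear functions gives $\operatorname{Cov}X\le I/S$ and
$$\|a\|_r+\|b\|_r\le Cr/\sqrt S,\qquad r\ge1.\tag{S3}$$
Thus $\mathcal G=\{|a|,|a'|,|b|\le1/10\}$ has probability at least $1-Ce^{-c\sqrt S}$. Expanding the exponential also gives
$$\|e^{\theta a}-1\|_2+\|e^{\theta b}-1\|_2\le C|\theta|/\sqrt S,\qquad|\theta|\le c\sqrt S.\tag{S4}$$
Before rescaling, the degrees of freedom of $X$ lie in $[S/2,S]$. Lemma 2 therefore gives
$$E|X-X'|^{-4}\le C.\tag{S5}$$

For fixed $g$, let $p$ be the log-concave density of $g^\top X$ and put $q(u)=p(u)E(f|g^\top X=u)$. Then $|q|\le p$ and $R(g)=\int q^2/p$. Let $\phi$ be the standard normal density and $\tau(g)=P(|g^\top X|>T\,|\,g)$. We have
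$$R(g)\le e^{18}\int_{-T}^T\frac{q^2}{\phi}+\int_{-T}^T\phi\,1_{\{p<e^{-18}\phi\}}+\tau(g).\tag{S6}$$
The last term satisfies $E\tau(g)\le P(|X|>2)+2e^{-T^2/8}\le Ce^{-cS^{1/4}}$.

*Step 1: a lower bound on $p$.* For $|s|\le2T$, put $w(X)=e^{s^2a/2}$ and
$$M_s(g)=E_Xe^{sg^\top X-s^2/2}=E_X\{w(X)e^{sg^\top X-s^2|X|^2/2}\}.$$
Take $r=\delta S^{1/4}$, where $\delta$ is a small universal constant, and take $S_0$ large enough that $r\ge2$ and $T\ge6$. By (F4) and (S4),
$$\|M_s-Ew\|_r^2\le E\big[w(X)w(X')\{e^{(r-1)s^2b}-1\}\big]\le C\delta,$$
and $|Ew-1|\le CS^{-1/4}$. So $\|M_s-1\|_r\le1/4$ for suitable $\delta$ and $S_0$, and $P(|M_s-1|>1/2)\le2^{-r}$.

Fix $|u|\le T$. Except with probability $5\cdot2^{-r}$, we have $M_s\in[1/2,3/2]$ for $s=u,u\pm3,u\pm6$. The log-concave function $\tilde p(v)=p(u+v)e^{uv+u^2/2}$ satisfies $\int\tilde p(v)e^{sv}dv=M_{u+s}e^{s^2/2}$. On that event,
$$\int_0^6\tilde p(v)e^{3v}dv\ge\int\tilde p(v)e^{3v}dv-\int\tilde p-e^{-18}\int\tilde p(v)e^{6v}dv\ge\tfrac12e^{9/2}-3>6.$$
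Hence $\tilde p\ge e^{-18}$ somewhere in $[0,6]$, and likewise somewhere in $[-6,0]$. Log-concavity gives $\tilde p(0)\ge e^{-18}$, so $p(u)\ge e^{-18}\phi(u)$. By Fubini's theorem, the middle term of (S6) has expectation at most $Ce^{-cS^{1/4}}$.

*Step 2: the main term.* Let $\gamma_{x,x'}$ be the normal density of $(g^\top x,g^\top x')$, which exists for almost every pair $(X,X')$. Define
$$\kappa(x,x')=\int_{-T}^T\frac{\gamma_{x,x'}(u,u)}{\phi(u)}\,du\le\frac{e^{T^2/2}}{|x-x'|}.\tag{S7}$$
The inequality holds because $\int\gamma_{x,x'}(u,u)du$ is the density of $g^\top(x-x')$ at zero. We claim that
$$E\int_{-T}^Tq^2/\phi\le E\{f(X)f(X')\kappa(X,X')\}.\tag{S8}$$
If $q$ is convolved with $N(0,\varepsilon^2)$, this is an identity, with $\varepsilon^2I_2$ added to the covariance of $\gamma_{x,x'}$. The bound (S7) still holds. Let $\varepsilon\to0$, using Fatou's lemma on the left, and (S5) with dominated convergence on the right.

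On $\mathcal G$, a Gaussian integration gives
$$\int_{\mathbb R}\frac{\gamma_{X,X'}(u,u)}{\phi(u)}\,du=\{(1-b)^2-aa'\}^{-1/2},$$
and the integrand is at most $Ce^{-u^2/4}$. Write $\kappa=1+b+\omega$. Then $|\omega|\le C(b^2+|aa'|+e^{-T^2/4})$ on $\mathcal G$. By (S3), (S5), (S7) and Hölder's inequality,
$$\|\omega\|_2\le C/S+Ce^{T^2/2}P(\mathcal G^c)^{1/4}\le C/S.$$
Since $Ef=0$, the right side of (S8) is at most
$$|E\{f(X)X\}|^2+\|\omega\|_2Ef^2\le (C/S)Ef^2.$$
Together with (S6) and Step 1, this proves the first inequality in (S2).

*Step 3: the tail.* The Fourier transform of $q$ is $\hat q(s)=E_X\{f(X)e^{isg^\top X}\}$. As functions of $g$, its real and imaginary parts have Lipschitz constant at most $|s|/\sqrt S$. Its mean is $E\{f(X)e^{-s^2|X|^2/2}\}$, which has modulus at most $|s|/\sqrt S$ by (F3). Gaussian concentration gives $\|\hat q(s)\|_r\le C|s|\sqrt{r/S}$. With $r=S^{1/4}$,
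$$\Big\|\int_{-T}^T|\hat q|^2\Big\|_{r/2}\le CT^3r/S=CS^{-3/8}.$$
Also $E|\hat q(s)|^2\le Ee^{-s^2|X-X'|^2/2}$, and $|X-X'|\ge1$ on $\mathcal G$. Using (S5),
$$E\int_{|s|>T}|\hat q|^2\le C\,E\frac{e^{-T^2|X-X'|^2/2}}{|X-X'|}\le Ce^{-cS^{1/4}}.$$
By Markov's inequality, both integrals are at most $S^{-1/4}$ except with probability $Ce^{-cS^{1/4}}$. On that event, Plancherel's identity gives $\int q^2\le S^{-1/4}/\pi$, so
$$R(g)\le\int|q|\le\Big(2T\int q^2\Big)^{1/2}+\tau(g)\le S^{-1/16}+\tau(g).$$
Since $R\le1$, the second inequality in (S2) follows. ∎

### S.4 Proof of Theorem 1(b) and (c)

Both assertions are trivial if $k>D/8$ or if $D$ is below a universal constant. Assume otherwise, with $c_0D\ge S_0$. As in Reeves and Pfister (2019), we add the measurements one at a time.

Given $\mathcal F_j$, the law of $X$ is supported on an affine subspace. Its density there is proportional to the original density times $e^{-|x-W|^2/2}$, so it is strongly log-concave. Put $v_j=E\operatorname{Var}\{f(X)|\mathcal F_j\}$. Apply Lemma 4 to this conditional law when $S_j\ge c_0D$, and use Lemma 3 for the complementary event. For $j<k$,
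$$0\le v_j-v_{j+1}\le(C/D)v_j+Ce^{-cD^{1/4}}.$$
Summing and adjusting the constants gives
$$v_0-v_k\le(Ck/D)v_0+Ce^{-cD^{1/4}}.\tag{S9}$$
Now $EV(f|GX)\le\operatorname{Var}f-v_k$ and $v_0=\operatorname{Var}f-V(f|W)$. Part (b) follows from Lemma 1.

For (c), define, with $G$ held fixed,
$$\Delta_j=\xi(Y|W,g_1^\top X,\dots,g_j^\top X)-\xi(Y|W,g_1^\top X,\dots,g_{j-1}^\top X)\ge0.$$
Then $\xi(Y|GX)\le\xi(Y|W)+\sum_{j\le k}\Delta_j$. Each $\Delta_j$ is a function of $g_1,\dots,g_j$. It equals six times the average of $R(g_j)$ in Lemma 4, taken over the functions $f_y$ and the conditional laws given $\mathcal F_{j-1}$.

Put $\pi_j=P(S_{j-1}<c_0D\,|\,g_1,\dots,g_{j-1})$ and $\beta=6(c_0D)^{-1/16}$. Lemmas 3 and 4 and Jensen's inequality give
$$m_j:=E(\Delta_j|g_1,\dots,g_{j-1})\le C/D+6\pi_j,\qquad E\pi_j+E(\Delta_j-\beta)_+\le Ce^{-cD^{1/4}}.$$
Because $e^z\le1+2z$ on $[0,1]$, the process
$$\exp\Big[\beta^{-1}\sum_{i\le j}\{\min(\Delta_i,\beta)-2m_i\}\Big]$$
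is a supermartingale. Hence, except with probability $e^{-x/(2\beta)}$,
$$\sum_{j\le k}\Delta_j\le \frac{Ck}D+\frac x2+\sum_{j\le k}\{12\pi_j+(\Delta_j-\beta)_+\}.$$
It suffices to consider $D^{-1/16}\le x\le1$. For such $x$, Markov's inequality shows that the last sum exceeds $x/2$ with probability at most $Ce^{-cD^{1/4}}$. This proves (c). ∎

### S.5 Proof of Theorem 2

(a) Take $t=1/(3C_P)$. Since $\lambda_1\le C_P$, we have $D(t)\ge N/4$. By Lemma 1, $V(f|W_t)\le\operatorname{Var}f/4$. Theorem 1(b) therefore gives a universal $c_1$ such that, for a standard normal matrix $\Gamma$ with at most $c_1N$ rows and every $F:\mathbb R^d\to[0,1]$,
$$E\operatorname{Var}\{F(X)|\Gamma,\Gamma X\}\ge\tfrac12\operatorname{Var}F-\eta,\qquad\eta=Ce^{-cN^{1/4}}.\tag{S10}$$

We pass from (S10) to the linear rate by averaging, in the manner of Maurey's empirical method (Pisier, 1981). The claim is trivial for $k>c_1N$. Otherwise put $m=\lfloor c_1N/k\rfloor\ge c_1N/(2k)$.

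Fix $f$, and let $f_G(x)$ be the conditional expectation of $f(X)$ given $GX=Gx$, with values in $[0,1]$. Define $F(x)=E_Gf_G(x)$ and $v=EV(f|GX)$. Then $v=\operatorname{Cov}(f,F)$.

Let $G_1,\dots,G_m$ be independent copies of $G$, and let $\Gamma$ stack them. The average $\widehat F=m^{-1}\sum_if_{G_i}(X)$ is a function of $(\Gamma,\Gamma X)$. Given $X$, its terms are independent with mean $F(X)$, so
$$E\{\widehat F-F(X)\}^2\le m^{-1}E\{f_G(X)-Ef\}^2=v/m.$$
By (S10), $\operatorname{Var}F\le2v/m+2\eta$. The Cauchy–Schwarz inequality now gives $v^2\le(2v/m+2\eta)\operatorname{Var}f$, and hence
$$v\le\frac2m\operatorname{Var}f+\sqrt{2\eta}.$$
Lemma 1 gives (3.2).

(b) Take $h$ from (F5), so that $Eh^2\le C_P$. Clipping $h$ at $\pm L\sqrt{C_P}$ changes it by at most $\sqrt{C_P}/L$ in $L^1$. For a large universal $L$, the clipped function $\bar h$ thus has variance at least $cC_P$.

Put $f=1/2+\bar h/(2L\sqrt{C_P})$. This function takes values in $[0,1]$, has variance at least a universal $c_*$, and is $C_P^{-1/2}$-Lipschitz. Applying (F3) to $\sqrt tX$ given $W_t$ gives $E\operatorname{Var}(f|W_t)\le1/(tC_P)$. Also $D(t)\le tC_PN$. For the response associated with $f$ in Lemma 1, Theorem 1(a) yields
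$$E\,\xi(Y|GX)\ge\xi(Y|X)-\frac2{tC_P}-C\sqrt{tC_PN/k}.$$
Choose $tC_P=(k/N)^{1/3}$.

(c) Let $e$ be a leading unit eigenvector of $\Sigma$. Put $f(x)=I(e^\top x>0)$ and $H=e^\top G^\top GX/k$. Then $E(H|X)=e^\top X$ and $EH^2\le\lambda_1+2\operatorname{tr}\Sigma/k$. By (F1) in dimension one,
$$\operatorname{Cov}\{f(X),H\}=E|e^\top X|/2\ge c\sqrt{\lambda_1}.$$
Therefore $EV(f|GX)\ge c\lambda_1/(\lambda_1+2\operatorname{tr}\Sigma/k)$. Apply Lemma 1. ∎

### S.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix $0<\varepsilon\le1$ and take $t=\varepsilon/C_P$. Then $\xi(Y|W_t)\le\varepsilon$ and $D(t)\ge\varepsilon N/2$. By Theorem 1(c),
$$P\{\xi(Y|GX)>2\varepsilon+Ck/(\varepsilon N)\}\le C\exp\{-c\varepsilon(\varepsilon N)^{1/16}\}.$$
A union bound proves (a).

For (b), condition on $b_j$ and take $Y=b_j^\top\mathbf v$, $X=\mathbf u$ and $k=1$. Then exchange the roles of the two vectors. Theorem 2(a) bounds the expectation, and the last display with a union bound over $B^2$ pairs bounds the maximum.

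For (c), put $f(x)=P(Y=1|X=x)$. Given $G$, the chi-square divergence of the law of $(Y,GX)$ from the product of its marginals is $4V(f|GX)$. The Kullback–Leibler divergence for the whole sample, including $G$, is therefore at most $4nEV(f|GX)\le Cnk/N$. Pinsker's inequality gives the bound on the power. ∎

*Proof of Theorem 4.* The upper bound follows from (S1). For the lower bound, put
$$\Phi(\pi)=\min_a\{\pi\ell(1,a)+(1-\pi)\ell(0,a)\}.$$
This function is concave and 1-Lipschitz. Inequality (S9) holds for all $k$ and $D$, being trivial in the cases excluded in S.4. Hence
$$E\Phi\{E(f_y|G,GX)\}\ge E\Phi\{E(f_y|\mathcal F_k)\}\ge E\Phi\{E(f_y|W_t)\}-\sqrt{v_0-v_k},$$
with $v_0-v_k\le Ck/D(t)$. Integrate over $y$. ∎
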